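# A Short Proof of the Entropy Bound for Exponential Frequency Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pawling, Chawla, and Chaudhary bounded the error made when the information entropy of a split is computed from ε-approximate exponential frequency quantiles of a data stream. We give a short proof of their bound. The entropy of a set multiplied by its size is a homogeneous, nondecreasing function of the class counts, so a relative error in the counts causes at most the same relative error in this function. This observation yields the upper and lower bounds together, with no series expansions or neglected terms. We also derive the accuracy of the counts from the definition of the summary. The constant in the bound improves from 9 to 4, and for $\varepsilon\le 1/4$ the additive error disappears.

## 1 Introduction

A learner that selects continuous features from a data stream must score splits of examples that it can no longer inspect. Pawling, Chawla, and Chaudhary [1] do this by keeping approximate quantiles at geometrically spaced ranks for every feature and class. From these they estimate how many examples of each class lie on each side of a threshold. Their main theorem compares the resulting entropy $I$ with the true entropy $I^*$ of the split:

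$$(1-9\varepsilon)I^*-9\varepsilon\;\le\; I\;\le\;(1+9\varepsilon)I^*+9\varepsilon .$$

The proof in [1] follows the error from the counts to the class proportions $p$, then to each term $-p\lg p$, and then to the weights of the two sides. It expands the logarithm, separates $p>1/2$ from $p\le 1/2$, drops terms of order $\varepsilon^2$, and leaves the lower bound to a similar calculation.

All of these steps can be avoided by leaving the counts unnormalized and keeping the sum over classes together. One nonnegative partial derivative then replaces the whole calculation. We first write the entropy in terms of counts (Section 2). We next prove that the summary estimates counts with small relative error, a fact that [1] states without proof (Section 3). The theorem follows in Section 4.

### Related Work

The summary and the theorem are from [1], which builds on the quantile samplers of Gupta and Zane [2]. We know of no other proof of the theorem.

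The property of entropy that we use is classical. Size-weighted entropy is nonnegative and superadditive, and therefore monotone; see Coppersmith et al. [3], and Cicalese and Laber [4, Lemma 1]. We prove the monotonicity directly. Our contribution is its application to the bound of [1].

Among recent work on splits in streams, Tatti [5] obtains multiplicative approximations of the best conditional entropy for binary features and labels. He works with exact counters, and his aim is to speed up the search over features. Pham et al. [6] and Ta and Vu [7] find approximate splits in small space for squared error, misclassification, and Gini impurity.

## 2 Motivating Application

The application is feature selection by information gain. Fix the first $n\ge1$ examples of the stream, a feature $X_i$, and a threshold $v$. Values at most $v$ lie on side $L$, and larger values lie on side $R$. Let $x^s_y$ be the number of examples of class $y$ on side $s$, and let $x^s=(x^s_y)_y$.

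For a nonnegative real vector $x$, write $|x|=\sum_y x_y$. With $\lg=\log_2$ and $0\lg 0=0$, define

$$F(x)\;=\;|x|\lg|x|-\sum_y x_y\lg x_y\;=\;\sum_{y:\,x_y>0}x_y\lg\frac{|x|}{x_y}.$$

For $x\neq0$, this is $|x|$ times the entropy of the distribution $x/|x|$. The entropy of a split gives side $s$ the weight $|x^s|/n$. The streaming computation uses the same formula, with estimates $\tilde x^s_y$ of the counts and the exact value of $n$. Thus

$$I^*=\frac{F(x^L)+F(x^R)}{n},\qquad I=\frac{F(\tilde x^L)+F(\tilde x^R)}{n}. \tag{1}$$

Equivalently, $I^*=H(Y\mid B)$, where $Y$ is the class and $B$ the side of a uniformly random example. The information gain is $H(Y)-H(Y\mid B)$. For large $\varepsilon$ we shall use the textbook fact that a binary variable $B$ gains at most one bit [8, Chapter 2]:

$$0\;\le\; H(Y)-H(Y\mid B)\;=\;H(B)-H(B\mid Y)\;\le\;1. \tag{2}$$

## 3 Summarization Method

### 3.1 Approximate Exponential Frequency Quantile Summary

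Let $0<\varepsilon<1$ and $\alpha=1+\varepsilon$. Call the numbers $\alpha^{-j}\le 1/2$, for integers $j$, the *levels*. The largest level $\tau$ satisfies $2\tau\le 1<2\alpha\tau$.

Consider a class with $m\ge 1$ examples; empty classes contribute nothing. The summary holds $m$ and, for each level $\phi$, a left quantile $Q_L(\phi)$ and a right quantile $Q_R(\phi)$. Each is a feature value whose position in the sorted class lies between

$$\lceil(1-\varepsilon)\phi m\rceil\quad\text{and}\quad\lceil(1+\varepsilon)\phi m\rceil .$$

Positions are counted from the smallest value for $Q_L$ and from the largest for $Q_R$. All levels $\phi\le 1/(\alpha m)$ give the minimum and the maximum, so these levels need not be stored separately.

In [1] the quantiles are maintained, with high probability, by the samplers of [2]. The error bound, there as here, is a deterministic statement about a summary whose quantiles meet this definition. How they are maintained plays no part in it.

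The two counts of the class are estimated as follows.

1. Let $M$ be either innermost quantile, $Q_L(\tau)$ or $Q_R(\tau)$. Put $s=L$ if $v<M$, and $s=R$ otherwise.
2. Let $\phi$ be the largest level for which $Q_s(\phi)$ lies on side $s$. Put $\phi=0$ if there is none.
3. Estimate the count on side $s$ by $\sqrt\alpha\,\phi m$, and the other count by $m-\sqrt\alpha\,\phi m$.

This is the procedure of [1, Section 3.2], with the choice of side and the case $\phi=0$ made explicit. The two estimates are nonnegative and sum to $m$.

### 3.2 Accuracy of the Counts

**Lemma 1.** *If $\varepsilon\le 1/4$, every estimated count is between $1-4\varepsilon$ and $1+4\varepsilon$ times the true count.*

*Proof.* Let $p$ be the fraction of the class on the chosen side $s$. These values fill the first $pm$ positions from that end, even when there are ties. Since $pm$ is an integer, every level $\psi$ satisfies

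$$p\ge(1-\varepsilon)\psi\ \text{ if } Q_s(\psi)\text{ lies on side }s,\qquad p<(1+\varepsilon)\psi\ \text{ otherwise.} \tag{3}$$

If $\phi=0$, letting $\psi\to0$ gives $p=0$, and both estimates are exact. So let $\phi>0$.

The value $M$ lies on the side opposite to $s$. Its position from either end is at least $(1-\varepsilon)\tau m$, because $1-(1+\varepsilon)\tau\ge(1-\varepsilon)\tau$. Hence $1-p\ge(1-\varepsilon)\tau$, which together with (3) gives

$$\min(p,1-p)\;\ge\;(1-\varepsilon)\phi\;\ge\;\tfrac34\phi .$$

We also have $p\le(1+3\varepsilon)\phi$. If $\phi<\tau$, then (3) at the level $\alpha\phi$ gives $p<\alpha^2\phi\le(1+3\varepsilon)\phi$. If $\phi=\tau$, then $p\le 1-(1-\varepsilon)\tau<(1+3\varepsilon)\tau$, since $1<2\alpha\tau$.

Thus $p/\phi\in[1-\varepsilon,1+3\varepsilon]$, while $\sqrt\alpha\in[1,1+\varepsilon]$. Each of the two estimates therefore errs by

$$|\sqrt\alpha\,\phi-p|\,m\;\le\;3\varepsilon\phi m\;\le\;4\varepsilon\min(p,1-p)\,m. \qquad\square$$

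## 4 Analytical Evaluation of Exponential Frequency Quantiles

Since $I^*\ge0$, the following result implies Theorem 1 of [1]. It assumes nothing about the order of the stream or the number of classes.

**Theorem 1.** *Let $0<\varepsilon<1$. At any point in the stream, and for any feature and threshold, the true entropy $I^*$ and the entropy $I$ computed from the summary satisfy*

$$(1-4\varepsilon)I^*-4\varepsilon\;\le\; I\;\le\;(1+4\varepsilon)I^*+4\varepsilon .$$

*If $\varepsilon\le1/4$, the additive terms can be omitted.*

*Proof.* The second formula for $F$ shows that $F(tx)=tF(x)$ for $t\ge0$. The first shows that $F$ is continuous on the nonnegative orthant and that, whenever $x_y>0$,

$$\frac{\partial F}{\partial x_y}=\lg|x|-\lg x_y\;\ge\;0 .$$

So $F$ is nondecreasing in every coordinate. For $0\le a\le b$, with vectors compared coordinatewise, it follows that

$$ax\le\tilde x\le bx\quad\Longrightarrow\quad aF(x)=F(ax)\le F(\tilde x)\le F(bx)=bF(x). \tag{4}$$

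If $\varepsilon\le1/4$, Lemma 1 lets us apply (4) to both sides of the split with $a=1-4\varepsilon$ and $b=1+4\varepsilon$. By (1), we get $(1-4\varepsilon)I^*\le I\le(1+4\varepsilon)I^*$.

If $\varepsilon>1/4$, no accuracy is needed. The estimates preserve the class totals, so the numbers $\tilde x^s_y/n$ form a joint distribution of side and class with the true class marginal. By (2), both $I$ and $I^*$ lie in $[H(Y)-1,\,H(Y)]$. Hence $|I-I^*|\le1<4\varepsilon$. $\square$

*Comparison with the original proof.* The proof in [1] starts from the premise that every count is known within a factor $(1+\varepsilon)^{1.5}$. From that premise, (4) alone gives

$$(1+\varepsilon)^{-1.5}\,I^*\;\le\; I\;\le\;(1+\varepsilon)^{1.5}\,I^*,$$

and hence $|I-I^*|\le2\varepsilon I^*$ for all $0<\varepsilon\le1$. So the first paragraph of our proof replaces the entire proof in [1].

Lemma 1 and the case $\varepsilon>1/4$ serve only to avoid assuming that premise, which does not follow exactly from the definition of the quantiles. Indeed, $p$ can be arbitrarily close to $(1-\varepsilon)\phi$, and the count is then overestimated by a factor close to $\sqrt\alpha/(1-\varepsilon)>\alpha^{1.5}$.

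## 5 Conclusion

The entropy bound for exponential frequency quantiles rests on two facts: the summary estimates both counts of each class with small relative error, and size-weighted entropy is homogeneous and monotone. The argument neglects no terms, lowers the constant from 9 to 4, and gives a purely multiplicative bound for $\varepsilon\le1/4$. Since (4) does not refer to quantiles, it applies to any summary with a relative error guarantee on the counts.
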